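# Borrowing Strength with Four Moments: A Short Proof of the Shrinkage Guarantee for Multi-Store Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store with few transactions can improve its demand estimate by moving it toward an estimate fitted to the rest of its chain. For multinomial logit demand, Bekci, Jasin, and Uichanco (2026) prove a finite-sample bound on the resulting change in risk, using self-concordant-like analysis and sub-Gaussian concentration. We give a short, self-contained proof that uses no tail bounds. The local and pooled estimators are values of one Lipschitz map at two sample means, and a fourth-moment bound on those means controls all sampling error. We obtain the same guarantee for the same shrinkage weight, without the original restrictions on heterogeneity and minimum sample size. Under restrictions of that kind, we also remove the positive remainder from the bound and show that the resulting order of improvement is exact.

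## 1. Introduction

A retailer estimating demand at one store can draw on two samples. The store's own transactions describe the right customers, but there may be few of them. Transactions from other stores are plentiful, but they reflect different tastes. Shrinkage takes a weighted average of the two resulting estimates.

Bekci, Jasin, and Uichanco (2026), henceforth BJU, analyze this procedure for the multinomial logit (MNL) model. Consider a store with $n$ observations and $d$ coefficients, in a chain with heterogeneity radius $\Delta$. Their main theorem states that a damped shrinkage weight changes the expected loss, relative to the local maximum likelihood estimator (MLE), by at most

$$
-\frac{c_1d^2}{c_2d+c_3n\Delta^2}+c_4\frac{d^{3/2}}{\sqrt n}. \tag{1}
$$

It requires $\Delta\le\bar\Delta$ and at least $C_0d$ observations per store. The positive constants $c_1,\dots,c_4,\bar\Delta,C_0$ depend only on the regularity parameters of the model. The proof draws on about twenty auxiliary results.

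Our question is: *what does a proof of (1) need to know about the two estimators?* It turns out that two deterministic facts suffice. The map from the average chosen feature vector to the constrained MLE is Lipschitz, and it differs from its linearization by at most a quadratic term. Both facts hold for every sample, including samples whose MLE lies on the boundary of the parameter region. We can therefore take expectations directly, with no exceptional events to control.

We make three contributions. First, we derive (1) from four short lemmas. Second, we show that it holds for every $\Delta\ge0$ and every $n\ge1$. Third, when $d/n$ and $\Delta$ are below fixed thresholds, the same argument gives (1) with $c_4=0$, together with a two-sided store-specific bound.

Section 2 discusses earlier work. Sections 3 and 4 set out the model and the estimators, Section 5 states the results, and Section 6 concludes. The appendices contain all proofs.

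## 2. Literature Review

Two lines of work are relevant. One concerns the value of a second, possibly biased sample. The other supplies tools for analyzing likelihood estimators.

**Data scarcity.** Chen, Owen, and Shi (2015) combine a small regression sample with a larger biased one under squared loss. Hansen (2016) studies the asymptotic risk of shrinking an MLE, and Zhang et al. (2026) choose transfer weights through an asymptotic analysis. The closest work is BJU, which to our knowledge contains the only earlier proof of (1). The model, the damped weight, and the plan of comparing the risk with a quadratic function of the weight are theirs. So is the insight that damping keeps the displacement of the estimator at the scale of the local noise.

**Methodological positioning.** Our individual tools are standard. The Hessian comparison behind Lemma 1 is familiar from Bach (2010) and is also used by BJU. We obtain it from a bounded likelihood ratio, in the manner of Holley and Stroock (1987). The Lipschitz property in Lemma 2 is the smoothness of the conjugate of a strongly convex function (see Nesterov 2005). Le Priol et al. (2022) discuss this property as a way to bound likelihood risk in exponential families. Zhang, Duchi, and Wainwright (2013) control the bias of empirical minimizers through linearization and moment bounds. Our contribution is to combine these tools so that most steps of the original proof become unnecessary. We prove each tool in the form we need and invoke no result of BJU.

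## 3. Multi-Store MNL Estimation

We work in the setting of BJU, written in exponential-family notation. The Euclidean norm is $|\cdot|$, and $\|Z\|_{L^q}:=(\mathbb E|Z|^q)^{1/q}$ for a random vector $Z$.

### 3.1. Stores and Choice Models

There are $K\ge2$ stores. Each offers products with features $X_1,\dots,X_N\in\mathbb R^d$, and the outside option has $X_0=0$. Under a parameter $\beta$, alternative $i$ is chosen with probability

$$
P_i(\beta)=e^{X_i^\top\beta-A(\beta)},\qquad A(\beta):=\log\sum_{j=0}^N e^{X_j^\top\beta}.
$$

Direct differentiation shows that $\mu(\beta):=\nabla A(\beta)$ and $\Sigma(\beta):=\nabla^2A(\beta)$ are the mean and covariance of the chosen feature vector.

Store $k$ has true parameter $\beta_k^\star$, and we put $\mu_k:=\mu(\beta_k^\star)$ and $\Sigma_k:=\Sigma(\beta_k^\star)$. The store records $n_k\ge1$ choices, whose feature vectors have average $\bar X_k$. Its negative log-likelihood and population loss are

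$$
L_k(\beta)=n_k\bigl(A(\beta)-\bar X_k^\top\beta\bigr),\qquad
L_k^\star(\beta)=n_k\bigl(A(\beta)-\mu_k^\top\beta\bigr). \tag{2}
$$

### 3.2. Assumptions

The first six assumptions of BJU are in force throughout.

**Assumption 1 (Features).** $|X_i|\le B$ for all $i$.

**Assumption 2 (Parameter region).** The set $\Theta\subset\mathbb R^d$ is convex and compact, with diameter $D_\Theta$. Each $\beta_k^\star$ lies in $\Theta$, at distance at least $\rho_\Theta>0$ from its boundary.

**Assumption 3 (Information).** $mI_d\preceq\Sigma_k\preceq MI_d$ for all $k$, where $0<m\le M<\infty$.

**Assumption 4 (Sampling).** All choices are independent, and those at store $k$ have distribution $P(\beta_k^\star)$.

**Assumption 5 (Heterogeneity).** For some $\beta_c^\star\in\mathbb R^d$, we have $|\beta_k^\star-\beta_c^\star|\le\Delta$ for all $k$.

**Assumption 6 (Balance).** $\max_kn_k\le C_{\max}\min_kn_k$.

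We do not need their seventh assumption, $\min_kn_k\ge C_0d$.

A *constant* is a positive number depending only on $(B,m,M,C_{\max},D_\Theta,\rho_\Theta)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Assumption 1 gives $|\mu(\beta)|\le B$ and $0\preceq\Sigma(\beta)\preceq B^2I_d$. Hence $A$ is $B$-Lipschitz and $\mu$ is $B^2$-Lipschitz.

## 4. Local, Pooled, and Shrinkage Estimators

For $x\in\mathbb R^d$, define

$$
T(x):=\operatorname*{argmin}_{\beta\in\Theta}\ \bigl\{A(\beta)-x^\top\beta\bigr\}.
$$

The minimum is attained because $\Theta$ is compact, and the minimizer is unique by Lemma 1 below. Since the gradient of $A(\beta)-\mu_k^\top\beta$ vanishes at $\beta_k^\star$, we have $T(\mu_k)=\beta_k^\star$.

Let $\bar X_{-k}$ be the average chosen feature vector over the $N_{-k}:=\sum_{\ell\ne k}n_\ell$ observations outside store $k$. By (2), the local MLE, the leave-one-out pooled MLE, and the population target of the latter are

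$$
\widehat\beta_k=T(\bar X_k),\qquad
\widehat\beta_0^{(-k)}=T(\bar X_{-k}),\qquad
\beta_0^{(-k),\star}=T(\mathbb E\bar X_{-k}). \tag{3}
$$

The shrinkage estimator with weight $u\in[0,1]$ is

$$
\widehat\beta_k^{\mathrm{shr}}(u):=(1-u)\widehat\beta_k+u\widehat\beta_0^{(-k)}\in\Theta .
$$

## 5. Finite-Sample Guarantees for Shrinkage

The quantity to be bounded is the risk differential

$$
\mathcal R_k(u):=\mathbb E\Bigl[L_k^\star\bigl(\widehat\beta_k^{\mathrm{shr}}(u)\bigr)-L_k^\star\bigl(\widehat\beta_k\bigr)\Bigr],
$$

which is negative when shrinkage helps. Fix a store $k$, write $n:=n_k$, and define

$$
e:=\widehat\beta_k-\beta_k^\star,\qquad
g:=\widehat\beta_0^{(-k)}-\beta_k^\star,\qquad
h:=g-e .
$$

The error of the shrinkage estimator is then $e+uh$. If the population loss were quadratic with Hessian $n\Sigma_k$, the differential would equal

$$
Q(u):=\tfrac12\alpha u^2-\zeta u,\qquad
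\alpha:=n\,\mathbb E[h^\top\Sigma_kh],\qquad
\zeta:=-n\,\mathbb E[e^\top\Sigma_kh].
$$

The cost $\alpha$ and the gain $\zeta$ are the coefficients $\alpha_k$ and $\zeta_k$ of BJU. Their damped weight is

$$
w=w_k^\star:=
\begin{cases}
0,&\zeta\le0,\\[2pt]
\zeta/(\alpha+\zeta),&\zeta>0.
\end{cases}
$$

Either $w=0$, or $w>0$ and $0\le w\alpha\le\zeta$. In both cases,

$$
-w\zeta\le Q(w)\le-\tfrac12w\zeta\le0. \tag{4}
$$

It remains to estimate $\zeta$ and to compare $\mathcal R_k(w)$ with $Q(w)$. Both steps rest on two deterministic lemmas.

### 5.1. Linearization of the Likelihood and the MLE

**Lemma 1.** *Let $\kappa:=me^{-2BD_\Theta}$. Whenever $\beta_k^\star+z\in\Theta$,*

$$
\Sigma(\beta_k^\star+z)\succeq\kappa I_d
\qquad\text{and}\qquad
|\mu(\beta_k^\star+z)-\mu_k-\Sigma_kz|\lesssim|z|^2 .
$$

The next lemma transfers these two properties from the mean map $\mu$ to the estimator.

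**Lemma 2.** *For all $x,y,v\in\mathbb R^d$:*

*(i) $|T(x)-T(y)|\le|x-y|/\kappa$.*

*(ii) $\bigl|\Sigma_k\bigl(T(\mu_k+v)-\beta_k^\star\bigr)-v\bigr|\lesssim|v|^2$.*

In view of (3), part (i) controls the local error, the pooled error, and the pooling bias at once. Part (ii) places no restriction on $v$. The constraint $\beta\in\Theta$ can bind only when $|v|$ is bounded away from zero, and there a linear bound already implies a quadratic one.

### 5.2. The Gain from Shrinkage

Define the local sampling error, the structural mismatch, and a combined error scale by

$$
s:=\bar X_k-\mu_k,\qquad
\delta:=\beta_0^{(-k),\star}-\beta_k^\star,\qquad
\varepsilon:=\sqrt{d/n+\Delta^2}.
$$

**Lemma 3.**

*(i) Each of $\|s\|_{L^4}$, $\|e\|_{L^4}$, and $\|h-\delta\|_{L^4}$ is $\lesssim n^{-1/2}$. Moreover, $\|h\|_{L^2}\lesssim\varepsilon$.*

*(ii) $|\zeta-d|\lesssim\varepsilon$.*

To see why the gain is close to $d$, replace $e$ by its linearization $\Sigma_k^{-1}s$. This vector is centered and independent of $g$, so the gain becomes $n\,\mathbb E[s^\top\Sigma_k^{-1}s]=d$.

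### 5.3. The Effect of Damping

**Lemma 4.**

*(i) $w\|h\|_{L^4}\lesssim n^{-1/2}$.*

*(ii) $|\mathcal R_k(w)-Q(w)|\lesssim w\|h\|_{L^2}$.*

Part (i) says that the step toward the pooled estimate is at most of the order of the local noise, however different the stores are. The error in part (ii) carries a factor $w$, as does the improvement in (4). The improvement therefore absorbs the error when $\varepsilon$ is small.

### 5.4. Main Finite-Sample Bound

**Theorem 1.** *Under Assumptions 1–6, there are $c_1,c_4,\varepsilon_0>0$, depending only on $(B,m,M,C_{\max},D_\Theta,\rho_\Theta)$, with the following properties.*

*(i) For every $\Delta\ge0$ and every store $k$,*

$$
\mathcal R_k(w_k^\star)\le-\frac{c_1d^2}{d+n_k\Delta^2}+c_4\frac{d^{3/2}}{\sqrt{n_k}}. \tag{5}
$$

*Consequently,*

$$
\sum_{k=1}^K\mathcal R_k(w_k^\star)\le\sum_{k=1}^Kn_k\left[-\frac d{n_k}\cdot\frac{c_1}{1+(n_k/d)\Delta^2}+c_4\Bigl(\frac d{n_k}\Bigr)^{3/2}\right]. \tag{6}
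$$

*(ii) If $d/n_k+\Delta^2\le\varepsilon_0^2$, then*

$$
\mathcal R_k(w_k^\star)\le-\frac{c_1d^2}{d+n_k\Delta^2}. \tag{7}
$$

Part (i) is Theorem 1 of BJU with $c_2=c_3=1$, and it holds whatever values are given to their thresholds $C_0$ and $\bar\Delta$. Part (ii) shows that the choice $C_0=2/\varepsilon_0^2$ and $\bar\Delta=\varepsilon_0/\sqrt2$ eliminates the remainder. This matters for fixed $\Delta>0$, since the right side of (5) becomes positive as $n_k$ grows, while (7) continues to certify an improvement.

The same estimates recover the weight scale in Corollary 1 of BJU and determine the order of the improvement.

**Corollary 1.** *Let $\Delta_k:=|\beta_0^{(-k),\star}-\beta_k^\star|$. If $d/n_k+\Delta^2\le\varepsilon_0^2$, then*

$$
w_k^\star\asymp\frac d{d+n_k\Delta_k^2},\qquad
-\mathcal R_k(w_k^\star)\asymp\frac{d^2}{d+n_k\Delta_k^2}.
$$

One caution applies both here and in BJU. Assumptions 1 and 3 imply $md\le\operatorname{tr}\Sigma_k\le B^2$, so the dimension cannot grow without bound while the regularity parameters stay fixed. Our proofs do not use this upper bound on $d$.

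The following table shows where the argument is shortened.

| Task | Argument in BJU | Argument here |
|---|---|---|
| Curvature | Third-derivative bound and a differential inequality | Ratio of choice probabilities |
| Error moments | Sub-Gaussian scores, a covering net, and tail integration, for each estimator | One fourth-moment bound and Lemma 2(i) |
| Pooling bias | Expansion at a barycenter and interiority of the pooled target | Lemma 2(i) |
| Gain $\zeta$ | Separate bias, variance, and cross-term bounds, with exceptional events | One identity, equation (9) |
| Size of the damped step | Case analysis of a two-variable inequality | Cauchy–Schwarz |

## 6. Conclusion

The finite-sample guarantee for damped shrinkage follows from the regularity of one map and the fourth moments of two sample means. This route also removes the thresholds from the original bound and, within such thresholds, removes its remainder. As in BJU, the weight is a population quantity. Weights estimated from the same data require a further argument.

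## Appendix A. Proofs of the Linearization Results

**Proof of Lemma 1.** Put $\beta=\beta_k^\star+z$. Since $A$ is $B$-Lipschitz, every ratio $P_i(\beta)/P_i(\beta_k^\star)$ lies between $e^{-2B|z|}$ and $e^{2B|z|}$. The variance formula

$$
v^\top\Sigma(\beta)v=\min_{t\in\mathbb R}\sum_{i=0}^NP_i(\beta)\,(v^\top X_i-t)^2
$$

therefore gives

$$
e^{-2B|z|}\Sigma_k\preceq\Sigma(\beta)\preceq e^{2B|z|}\Sigma_k .
$$

Because $|z|\le D_\Theta$, it follows that $\Sigma(\beta)\succeq\kappa I_d$ and $\|\Sigma(\beta)-\Sigma_k\|_{\mathrm{op}}\le M(e^{2B|z|}-1)\lesssim|z|$. The second claim follows by applying the latter bound inside the integral

$$
\mu(\beta)-\mu_k-\Sigma_kz=\int_0^1\bigl(\Sigma(\beta_k^\star+tz)-\Sigma_k\bigr)z\,dt .\qquad\square
$$

**Proof of Lemma 2.** (i) Let $a=T(x)$ and $b=T(y)$. Optimality over the convex set $\Theta$ gives $(\mu(a)-x)^\top(b-a)\ge0$ and $(\mu(b)-y)^\top(a-b)\ge0$. Adding these inequalities and using $\Sigma\succeq\kappa I_d$ on the segment from $a$ to $b$, we obtain

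$$
\kappa|a-b|^2\le(\mu(a)-\mu(b))^\top(a-b)\le(x-y)^\top(a-b)\le|x-y|\,|a-b| .
$$

(ii) Let $z=T(\mu_k+v)-\beta_k^\star$, so that $|z|\le|v|/\kappa$ by (i). If $|v|<\kappa\rho_\Theta$, the minimizer $\beta_k^\star+z$ is interior to $\Theta$, and hence $\mu(\beta_k^\star+z)=\mu_k+v$. Lemma 1 then gives $|\Sigma_kz-v|\lesssim|z|^2\lesssim|v|^2$. If $|v|\ge\kappa\rho_\Theta$, then

$$
|\Sigma_kz-v|\le\Bigl(\frac M\kappa+1\Bigr)|v|\le\Bigl(\frac M\kappa+1\Bigr)\frac{|v|^2}{\kappa\rho_\Theta}.\qquad\square
$$

## Appendix B. Proofs for the Shrinkage Analysis

**Proof of Lemma 3.** (i) Let $\xi_1,\dots,\xi_J$ be independent centered random vectors with $|\xi_j|\le2B$. In the expansion below, a term vanishes whenever some index occurs exactly once. At most $3J^2$ terms remain, so

$$
\mathbb E\Bigl|\sum_{j=1}^J\xi_j\Bigr|^4=\sum_{i,j,p,q}\mathbb E\bigl[(\xi_i^\top\xi_j)(\xi_p^\top\xi_q)\bigr]\le3J^2(2B)^4. \tag{8}
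$$

Apply (8) to the chosen feature vectors, each centered at its own mean. Since $N_{-k}\ge n/C_{\max}$, both $\|s\|_{L^4}$ and $\|\bar X_{-k}-\mathbb E\bar X_{-k}\|_{L^4}$ are $\lesssim n^{-1/2}$. By (3) and Lemma 2(i),

$$
\kappa|e|\le|s|,\qquad
\kappa|g-\delta|\le|\bar X_{-k}-\mathbb E\bar X_{-k}|,\qquad
\kappa|\delta|\le|\mathbb E\bar X_{-k}-\mu_k|\le2B^2\Delta .
$$

The last inequality holds because $\mathbb E\bar X_{-k}$ is a convex combination of the $\mu_\ell$, and $|\mu_\ell-\mu_k|\le B^2|\beta_\ell^\star-\beta_k^\star|\le2B^2\Delta$. The remaining claims follow from $h-\delta=(g-\delta)-e$ and $n^{-1/2}+\Delta\le2\varepsilon$.

(ii) Write $\Sigma_ke=s+r$. Lemma 2(ii) gives $|r|\lesssim|s|^2$, so $\|r\|_{L^2}\lesssim1/n$. The vector $s$ is centered, has covariance $\Sigma_k/n$, and is independent of $g$. Thus $\mathbb E[s^\top g]=0$ and $n\,\mathbb E[s^\top\Sigma_k^{-1}s]=d$. Substituting $e=\Sigma_k^{-1}(s+r)$ yields

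$$
\zeta=-n\,\mathbb E[(s+r)^\top h]
=n\,\mathbb E[s^\top e]-n\,\mathbb E[r^\top h]
=d+n\,\mathbb E\bigl[r^\top(\Sigma_k^{-1}s-h)\bigr]. \tag{9}
$$

By Cauchy–Schwarz and part (i), $|\zeta-d|\lesssim\|s\|_{L^2}+\|h\|_{L^2}\lesssim\varepsilon$. $\square$

**Proof of Lemma 4.** Both claims are trivial when $w=0$. We may therefore assume $\zeta>0$, which forces $\|h\|_{L^2}>0$.

(i) By the definition of $w$ and Cauchy–Schwarz,

$$
w\,nm\|h\|_{L^2}^2\le w\alpha\le\zeta\le nM\|e\|_{L^2}\|h\|_{L^2}.
$$

Hence $w\|h\|_{L^2}\le(M/m)\|e\|_{L^2}$. Since $\delta$ is deterministic,

$$
\|h\|_{L^4}\le|\delta|+\|h-\delta\|_{L^4}\le\|h\|_{L^2}+2\|h-\delta\|_{L^4}.
$$

Multiplying by $w\le1$ and applying Lemma 3(i) proves the claim.

(ii) The data take finitely many values, so we may differentiate $\mathcal R_k$ under the expectation. For $u\in[0,w]$, put $z_u=e+uh$, and note that $\beta_k^\star+z_u\in\Theta$. By (2) and the definition of $Q$,

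$$
\mathcal R_k'(u)-Q'(u)=n\,\mathbb E\Bigl[h^\top\bigl(\mu(\beta_k^\star+z_u)-\mu_k-\Sigma_kz_u\bigr)\Bigr].
$$

Part (i) and Lemma 3(i) give $\|z_u\|_{L^4}\lesssim n^{-1/2}$. By Lemma 1 and Cauchy–Schwarz,

$$
|\mathcal R_k'(u)-Q'(u)|\lesssim n\|h\|_{L^2}\|z_u\|_{L^4}^2\lesssim\|h\|_{L^2}.
$$

Integrate over $[0,w]$ and use $\mathcal R_k(0)=Q(0)=0$. $\square$

## Appendix C. Proofs of the Main Results

**Proof of Theorem 1.** Recall that $n\varepsilon^2=d+n\Delta^2$, and note that $\alpha\le nM\|h\|_{L^2}^2$. By Lemmas 3 and 4, there is a constant $C\ge1$ such that

$$
\alpha\le Cn\varepsilon^2,\qquad
|\zeta-d|\le C\varepsilon,\qquad
|\mathcal R_k(w)-Q(w)|\le C\min\{w\varepsilon,\;n^{-1/2}\}. \tag{10}
$$

Set

$$
\varepsilon_0:=\frac1{8C},\qquad c_1:=\frac1{8(1+2C)},\qquad c_4:=C+\frac{c_1}{\varepsilon_0}.
$$

Suppose first that $\varepsilon\le\varepsilon_0$. Then $\zeta\ge d-\frac18\ge d/2$. From (4), (10), and $1\le d\le n\varepsilon^2$,

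$$
\mathcal R_k(w)\le-\frac{w\zeta}2+\frac w8\le-\frac{wd}8,
\qquad
w\ge\frac d{d+2\alpha}\ge\frac d{(1+2C)\,n\varepsilon^2}.
$$

Together these inequalities prove (7), and hence (5).

Suppose instead that $\varepsilon>\varepsilon_0$. Since also $\varepsilon\ge\sqrt{d/n}$, we have $n\varepsilon^2\ge\varepsilon_0\sqrt{nd}$. Using $Q(w)\le0$ and (10),

$$
\mathcal R_k(w)+\frac{c_1d^2}{n\varepsilon^2}\le\frac C{\sqrt n}+\frac{c_1d^{3/2}}{\varepsilon_0\sqrt n}\le c_4\frac{d^{3/2}}{\sqrt n}.
$$

This is again (5). The constants do not depend on $k$, so summation gives (6). $\square$

**Proof of Corollary 1.** When $\varepsilon\le\varepsilon_0$, (4) and (10) give $|\zeta-d|\le\frac18$ and $wd/8\le-\mathcal R_k(w)\le2wd$. In particular, $w\asymp d/(d+\alpha)$. Assumption 3 gives $\alpha\asymp n\|h\|_{L^2}^2$, and Lemma 3(i) gives $\bigl|\,\|h\|_{L^2}-\Delta_k\bigr|\lesssim\sqrt{d/n}$. Hence $d+\alpha\asymp d+n\Delta_k^2$, which proves both claims. $\square$
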